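# Optimal rates for mixtures of linear regressions with conditionally symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a mixture of $k$ linear regressions on $d$ covariates in which every component has its own unknown error distribution. These distributions and the proportions may depend on the covariates, and the only restriction on the shape of the errors is symmetry. For Gaussian and other light-tailed designs of full support, errors of bounded variance and $2\le k\le d+2$ regression vectors in general position, we prove that the minimax rate for the regression vectors is $n^{-(\alpha+1)/(2\alpha+k)}$. Here $\alpha\ge0$ is the Hölder smoothness of the nuisance parameters, so that the rate is $n^{-1/k}$ if they are merely measurable. The bound on $k$ is sharp: for $k\ge d+3$, no polynomial rate is attainable near almost any parameter. For bounded designs, the same threshold governs local identifiability. We also construct an adaptive estimator and show that its logarithmic loss is unavoidable for $k\ge3$. The information comes from resonances, that is, from covariate values at which the gaps between the regression functions are commensurable.

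**Keywords and phrases:** adaptive estimation, conditional symmetry, heteroscedasticity, minimax rate, mixture of experts, switching regression.

## 1. Introduction

Finite mixtures of regressions describe populations whose unobserved groups respond differently to an explanatory vector $X$. The classical switching regression of Quandt and Ramsey (1978) has normal errors and constant proportions. Mixtures of experts (Jacobs et al., 1991) let the proportions vary with $X$. For a single regression no model for the errors is needed, since conditional symmetry yields $\sqrt n$-consistent estimators under unknown heteroscedasticity (Newey, 1988). It is natural to ask how much of this robustness survives in a mixture.

One line of work leaves the error laws unspecified but restricts their dependence on $X$. Hunter and Young (2012), Ma et al. (2018) and Aragam and Yang (2023) take the errors to be independent of the covariates. Kitamura and Laage (2018) observe that a conditional mean restriction fails to identify even parametric regression functions. They obtain identification from local independence between the errors and one covariate. Recently, Oh et al. (2026) proved identifiability and consistency for experts whose errors are covariate-free normal scale mixtures, under a condition on the tails of the characteristic functions.

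A second line of work builds on the symmetric location mixtures of Bordes, Mottelet and Vandekerkhove (2006) and Hunter et al. (2007). It allows an error law that depends on $X$, but only one unknown shape at each covariate value. In Butucea et al. (2017) this shape is shared by the components. Werner, Holzmann and Vandekerkhove (2020), whose paper is our starting point, obtain adaptive sup-norm rates for two components, one symmetric and the other known up to scale. Both papers identify the mixture separately at each value of $X$.

In this paper each of the $k$ components has its own unknown, covariate-dependent symmetric error law, while the regression functions are linear. To our knowledge, no rate of convergence was available for this model with $k\ge3$. The pointwise approach breaks down, because at almost every covariate value a small change of the regression functions can be absorbed by suitable error laws. We show that the remaining null set of covariate values determines the coefficients when $k\le d+2$, and that the minimax rate is
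$$n^{-\frac{\alpha+1}{2\alpha+k}} .$$
For designs of full support this holds at every noise level, with no assumption of unimodality or of non-vanishing characteristic functions. For $k\ge d+3$ the informative set is generically empty, and under Gaussian design the rate is at best logarithmic.

Evaluating characteristic functions at the zeros of a sine is a device of Bordes, Delmas and Vandekerkhove (2006) and of Werner et al. (2020, proof of Theorem 3.1). Merging frequency and covariate into one vector is familiar from random coefficient models (Beran et al., 1996). Slow rates caused by identification on thin sets are known in other models (Khan and Tamer, 2010). In particular, for $k=3$ our exponents are those of the maximum score estimator and its smoothed version (Kim and Pollard, 1990; Horowitz, 1992). Our main tools are a sign-matching lemma for resonances and a construction of least favourable error laws by Diophantine approximation.

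Section 2 describes the model and Section 3 treats identifiability. The estimator is constructed in Section 4. Section 5 contains the minimax results, and Section 6 those on adaptation. The proofs are in Sections 7 and 8.

## 2. Mixtures of regressions with symmetric errors

Let $k\ge2$ and $d\ge1$. We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$Y=\langle b_W,Z\rangle+\varepsilon,\qquad Z=(1,X)\in\mathbb R^{d+1}.$$
The label $W\in\{1,\dots,k\}$ is latent, with $\mathbb P(W=j\mid X=x)=p_j(x)$. Given $W=j$ and $X=x$, the error has law $F_{j,x}$ and characteristic function $\varphi_{j,x}$. The parameter of interest is the matrix $B$ with rows $b_1,\dots,b_k$. The nuisance parameter is $\gamma=(p_j,F_{j,\cdot})_{j\le k}$, and $\mathbb P_{B,\gamma}$ denotes the resulting law.

We write $z=(1,x)$ and $\|B\|=\max_j|b_j|$. For $v\in\mathbb R^{d+1}$ we write $v=(v^0,v')$ and call $v'\in\mathbb R^d$ its slope. The loss is
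$$\varrho(B,\tilde B)=\min_{\varpi}\max_j|b_j-\tilde b_{\varpi(j)}|,$$
where $\varpi$ runs over all permutations.

For $\alpha>0$, let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. A function belongs to $\mathcal H(\alpha,L)$ if its partial derivatives of orders $1,\dots,\lfloor\alpha\rfloor$ are bounded by $L$, and those of order $\lfloor\alpha\rfloor$ are Hölder continuous with exponent $\alpha-\lfloor\alpha\rfloor$ and constant $L$. Fix $p_0\in(0,1/k)$, $\sigma,L>0$ and $\alpha\ge0$.

**Assumption 1.** The parameter $\gamma$ is measurable in $x$, and the following hold for all $j$.

- **(M1)** $p_j(x)\ge p_0$ for all $x$.
- **(M2)** Each $F_{j,x}$ is symmetric about zero and has variance at most $\sigma^2$.
- **(M3)** If $\alpha>0$, then $(t,x)\mapsto p_j(x)\varphi_{j,x}(t)$ belongs to $\mathcal H(\alpha,L)$.

Let $\Gamma(\alpha)$ be the set of these $\gamma$. Smoothness in $t$ is a moment-type condition. The class $\Gamma(0)$ imposes no continuity in $x$. For $\kappa\in(0,1)$ and $T>0$, let $\Gamma(\alpha;\kappa,T)$ be the subclass in which $\varphi_{j,x}(t)\ge\kappa$ for all $j$, $x$ and $|t|\le T$.

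**Assumption 2.** The covariate has a Lebesgue density $\ell$, which need not be known.

- **(D1)** There is a non-empty open set $O\subset\mathbb R^d$ on which $\ell$ is locally bounded away from zero and, if $\alpha>0$, locally Hölder smooth of order $\alpha$.
- **(D2)** $\sup_x(1+|x|)^A\ell(x)<\infty$ for every $A>0$.

Assumption 2 is in force throughout. A non-degenerate normal density satisfies it with $O=\mathbb R^d$.

Let $D_B$ be the $(k-1)\times(d+1)$ matrix with rows $b_j-b_1$, $j=2,\dots,k$. We call $B$ *regular* if $D_B$ has rank $k-1$ and the slope differences $b_j'-b_1'$, $j\ge2$, are linearly independent over $\mathbb Q$. Every matrix with affinely independent slopes is regular. If $k\le d+2$, Lebesgue almost every matrix is regular.

## 3. Identifiability

For $t>0$ put $\xi=tz=(t,tx)$ and $a_j(\xi)=\ell(x)p_j(x)\varphi_{j,x}(t)$. By symmetry, $a_j$ is real. If $B^*$ is the true matrix and $B$ is a candidate, then
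$$\ell(x)\,\mathbb E\big[\sin\big(t(Y-\langle b_1,Z\rangle)\big)\mid X=x\big]=\sum_{j=1}^k a_j(\xi)\sin\langle b_j^*-b_1,\xi\rangle. \tag{3.1}$$
We call $\xi$ a *resonance of $B$ of order* $m=(m_2,\dots,m_k)\in\mathbb Z^{k-1}\setminus\{0\}$ if $D_B\xi=\pi m$, and we set $m_1=0$. At such a point the right side of (3.1) equals
$$\sum_{j=1}^k(-1)^{m_j}a_j(\xi)\sin\langle v_j,\xi\rangle,\qquad v_j=b_j^*-b_j. \tag{3.2}$$
This vanishes at $B=B^*$, whatever the nuisance parameter. If $D_B$ has rank $k-1$, the covariate values that carry a resonance lie in countably many affine subspaces of codimension $k-2$.

**Example 1.** Let $d=1$ and let the regression functions be $0$, $1$ and $x$. The resonances are given by $t=\pi m_2$ and $x=m_3/m_2$. The informative covariate values are thus the rational numbers.

Since the $a_j$ are unknown, the terms of (3.2) might cancel when $B\ne B^*$. We exclude this by choosing a resonance at which they all have the same sign. The resonance is sought in a set $U$ of one of two kinds.

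**Condition 1.**

- **(C1)** $B$ is regular and $U=(0,t_0)\times\mathbb R^d$ for some $t_0>0$.
- **(C2)** $D_B$ has rank $k-1$ and $U=\{(t,tx):t>0,\ x\in O\}$.

**Lemma 3.1 (Sign matching).** *Assume (C1) or (C2). For any non-zero $v_1,\dots,v_k\in\mathbb R^{d+1}$ there are a resonance $\xi\in U$ of $B$, of some order $m$, and a sign $\epsilon\in\{\pm1\}$ such that $\epsilon(-1)^{m_j}\langle v_j,\xi\rangle>0$ for all $j$.*

For bounded designs, where the components cannot be separated by sending $x$ to infinity, this leads to a dichotomy.

**Theorem 3.2 (Identifiability).**

*(i) Let $k\le d+2$ and let $B_0$ have affinely independent rows. There are $T>0$ and a closed ball $\Theta$ around $B_0$, depending only on $B_0$ and $O$, with the following property. If $B,\tilde B\in\Theta$, $\gamma,\tilde\gamma\in\Gamma(0;\kappa,T)$ for some $\kappa>0$, and $\mathbb P_{B,\gamma}=\mathbb P_{\tilde B,\tilde\gamma}$, then $B=\tilde B$.*

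*(ii) Let $k\ge d+3$ and let $X$ be bounded. For almost every $B$, all $\alpha,\kappa,T$, every matrix $V$ with $\|V\|=1$ and all sufficiently small $\eta>0$, there are $\gamma,\tilde\gamma\in\Gamma(\alpha;\kappa,T)$ with $\mathbb P_{B,\gamma}=\mathbb P_{B+\eta V,\tilde\gamma}$.*

**Remark 1.** For bounded designs, part (i) cannot be made global. For linear functions $\mu_2,\mu_3$ we have
$$3+\big(3+2\cos t(\mu_2+\mu_3)\big)e^{it\mu_2}+e^{it\mu_3}=(3+2\cos t\mu_3)+3e^{it\mu_2}+e^{it(\mu_3+2\mu_2)}.$$
Multiplying by $e^{-t^2/2}/9$ gives two equal mixtures with regression functions $(0,\mu_2,\mu_3)$ and $(0,\mu_2,\mu_3+2\mu_2)$. All their error laws have positive characteristic functions.

## 4. Estimation methodology

Finitely many windows around resonances suffice for a whole compact parameter set.

**Lemma 4.1.** *Let $\Theta_0$ be a compact set of matrices which satisfy (C1) or (C2) with a common $U$. There are $c_*>0$ and a finite family $\mathcal W$ of pairs $(m,w)$, with $m\in\mathbb Z^{k-1}\setminus\{0\}$ and $0\le w\in C_c^\infty(U)$, such that the following holds for every sufficiently small closed neighbourhood $\Theta$ of $\Theta_0$. For each $B\in\Theta$ the matrix $D_B$ has rank $k-1$, and for any $v_1,\dots,v_k$ there are $(m,w)\in\mathcal W$ and $\epsilon\in\{\pm1\}$ such that*

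*(a) $\epsilon(-1)^{m_j}\langle v_j,\xi\rangle\ge c_*|v_j|$ for all $j$ and all $\xi\in\operatorname{supp}w$;*

*(b) $w=1$ on a ball of radius $c_*$ centred at a resonance of $B$ of order $m$.*

Let $K$ be a bounded kernel supported in $[-1,1]^{k-1}$, with $\int K=1$ and $\int u^\nu K(u)\,du=0$ for all multi-indices with $0<|\nu|<\alpha+1$. If $\alpha=0$, take $K\ge0$. For $h\in(0,1]$ put $K_h=h^{1-k}K(\cdot/h)$ and
$$S_n(B;m,w)=\frac1n\sum_{i=1}^n\int_0^\infty\sin\big(t(Y_i-\langle b_1,Z_i\rangle)\big)\,w(tZ_i)\,K_h(tD_BZ_i-\pi m)\,t^d\,dt .$$
The empirical contrast is
$$M_n(B)=\max_{(m,w)\in\mathcal W}|S_n(B;m,w)|.$$
Set $\delta=\delta_n(h)=(nh^{k-2})^{-1/2}$, and let $\Theta_n$ be a maximal $\delta$-separated subset of $\Theta$. The estimator $\hat B_h$ minimizes $M_n$ over the *admissible* points of $\Theta_n$, or over all of $\Theta_n$ if there are none. We specify admissibility in two settings. In both, $T$ is the maximum of $|\xi|$ over the supports of the windows.

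**Global setting.** Here $O=\mathbb R^d$, $\Theta_0$ is any non-empty compact set of regular matrices, and $\Gamma_\alpha=\Gamma(\alpha)$. Put $\bar b=1+\max_{\Theta_0}\|B\|$ and use (C1) with
$$t_0=\min\{1/\sigma,\ \pi/(8\bar b)\}.$$
Take $\Theta$ and $0<r_1\le\pi/(4T)$ so small that every $B\in\Theta$ has $\|B\|\le\bar b$ and slopes more than $2r_1$ apart.

By compactness there are $c_1>0$ and finitely many unit vectors $e_s\in\mathbb R^d$ such that, for any $v_1',\dots,v_k'$, some $e_s$ satisfies $|\langle v_l',e_s\rangle|\ge c_1|v_l'|$ for all $l$. Put $y_0=2\sigma/\sqrt{p_0}$, choose $R_0$ with $c_1r_1R_0>2y_0+1+4\bar b$, and let $I_s$ be the unit ball around $R_0e_s$. A matrix $B$ is admissible if
$$\sum_{i=1}^n\mathbb 1\{X_i\in I_s\}\Big(\mathbb 1\big\{\min_l|Y_i-\langle b_l,Z_i\rangle|>y_0+1\big\}-\frac{p_0}2\Big)\le0\qquad\text{for all }s. \tag{4.1}$$

**Local setting.** Here $O$ is arbitrary, $\Theta_0=\{B_0\}$ where $B_0$ has affinely independent rows, and $\Gamma_\alpha=\Gamma(\alpha;\kappa,T)$. We use (C2) and take for $\Theta$ a small closed ball of radius at most $\pi/(4T)$. Every point is admissible.

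In both settings the estimator uses only observations whose covariates lie in a fixed compact set.

## 5. Optimal rate of convergence

**Theorem 5.1 (Main result: Minimax rate).** *Let $2\le k\le d+2$, $\alpha\ge0$ and $h_n=n^{-1/(2\alpha+k)}$. In both the global and the local setting there are constants $0<c<C<\infty$ such that, for all large $n$,*
$$c\,n^{-\frac{\alpha+1}{2\alpha+k}}\le\inf_{\hat B}\sup_{B\in\Theta,\,\gamma\in\Gamma_\alpha}\mathbb E_{B,\gamma}\,\varrho(\hat B,B)\le\sup_{B\in\Theta,\,\gamma\in\Gamma_\alpha}\mathbb E_{B,\gamma}\,\varrho(\hat B_{h_n},B)\le C\,n^{-\frac{\alpha+1}{2\alpha+k}},$$
*where the infimum is over all estimators.*

The exponent has a simple interpretation. About $nh^{k-2}$ covariates fall within distance $h$ of a resonance. The bias is of order $h^{\alpha+1}$, one order better than the smoothness of the nuisance parameter, because each $a_j$ in (3.1) is multiplied by a sine that vanishes at the resonance.

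**Theorem 5.2 (Main result: More than $d+2$ components).** *Let $k\ge d+3$ and $\alpha\ge0$, and let $R_n\ge1$ satisfy $\mathbb P(|X|>R_n)\le1/(2n)$. For almost every $B_0$ there is $A<\infty$ such that, for every neighbourhood $\Theta$ of $B_0$ and some $c>0$,*
$$\inf_{\hat B}\sup_{B\in\Theta,\,\gamma\in\Gamma(\alpha)}\mathbb E_{B,\gamma}\,\varrho(\hat B,B)\ge c\,R_n^{-A}\qquad\text{for all }n.$$
*By (D2), no polynomial rate is therefore attainable. Under Gaussian design the bound is of order $(\log n)^{-A/2}$.*

**Remark 2.** Both lower bounds remain valid if the proportions are known to equal $1/k$ everywhere. They are thus caused by the error laws alone. The least favourable errors can be given any fixed number of moments, but we do not claim the bounds for sub-Gaussian errors.

**Remark 3.** The constants depend on $k$, $d$, $\Theta$, the design and the nuisance class, and they may be large when the noise is large. The estimator is a grid search, and we make no claim about computation in high dimension.

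## 6. Adaptive estimation

The bandwidth in Theorem 5.1 depends on $\alpha$. To remove this dependence we apply the method of Lepskii (1992). Fix $0<\underline\alpha<\bar\alpha$, and let $K$ and $\ell$ satisfy the conditions for smoothness $\bar\alpha$. Let $H_n$ consist of the powers of $1/2$ in $[n^{-1/k},1/\log n]$, and put
$$\hat h=\max\big\{h\in H_n:\ \varrho(\hat B_h,\hat B_{h'})\le2C_{\rm Lep}\sqrt{\log n}\,\delta_n(h')\ \text{ for all }h'\in H_n,\ h'\le h\big\}.$$
Write $r_n(\alpha)=(\log n/n)^{(\alpha+1)/(2\alpha+k)}$.

**Theorem 6.1 (Main result: Adaptive rate).** *Consider either setting of Theorem 5.1.*

*(i) If $C_{\rm Lep}$ is sufficiently large, then*
$$\limsup_{n\to\infty}\ \sup_{\alpha\in[\underline\alpha,\bar\alpha]}\ \sup_{B\in\Theta,\,\gamma\in\Gamma_\alpha}r_n(\alpha)^{-1}\,\mathbb E_{B,\gamma}\,\varrho(\hat B_{\hat h},B)<\infty .$$

*(ii) Let $k\ge3$ and $0\le\alpha<\alpha'\le\bar\alpha$. If an estimator has maximal risk $O(r_n(\alpha'))$ over $\Theta\times\Gamma_{\alpha'}$, then its maximal risk over $\Theta\times\Gamma_\alpha$ is at least $c\,r_n(\alpha)$ for some $c>0$ and all large $n$.*

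## 7. Proofs of the upper bounds

The letters $c,C$ denote positive constants that may change from line to line. In this section they do not depend on $n$, $h$, $\gamma\in\Gamma_\alpha$ or the matrices in $\Theta$. For a matrix $D$ of full row rank, $D^+=D^\top(DD^\top)^{-1}$.

### 7.1. Resonances

*Proof of Lemma 3.1.* Write $D=D_B$ and $v_0=b_2-b_1$. For $e\in\{0,1\}^{k-1}$ let
$$\mathcal R_e=\{\xi:D\xi\in\pi e+2\pi\mathbb Z^{k-1}\}.$$
The hyperplanes orthogonal to $v_0,\dots,v_k$ cut $\mathbb R^{d+1}$ into open chambers. It suffices to find a chamber $\mathcal C$ such that $\mathcal C\cap U$ meets every $\mathcal R_e$. Indeed, let $\epsilon$ be the sign of $\langle v_1,\cdot\rangle$ on $\mathcal C$, and choose $e$ so that $\epsilon(-1)^{e_j}$ is the sign of $\langle v_j,\cdot\rangle$ there for $j\ge2$. Any $\xi\in\mathcal C\cap U\cap\mathcal R_e$ then has the required signs. Its order is non-zero because $\langle v_0,\xi\rangle\ne0$.

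Under (C2), take any chamber that meets $U$. The intersection is an open cone, so it contains arbitrarily large balls. Every ball of radius greater than $\pi\sqrt k\,|D^+|$ meets every $\mathcal R_e$.

Under (C1), fix $0<\rho<\min\{t_0/2,1\}/|D^+|$. No non-zero integer vector annihilates the slope differences. By Kronecker's theorem, $\{D(0,\xi'):\xi'\in\mathbb R^d\}$ is therefore dense modulo $2\pi\mathbb Z^{k-1}$. By compactness of the torus and translation, there is $r$ such that the image under $D$ of $\{t_0/2\}\times\mathrm{Ball}(y,r)$ is $\rho$-dense modulo $2\pi\mathbb Z^{k-1}$ for every $y\in\mathbb R^d$. Correcting by $D^+$, we see that $(0,t_0)\times\mathrm{Ball}(y,r+1)$ meets every $\mathcal R_e$.

Now choose $u\in\mathbb R^d$ with $\langle v_j',u\rangle\ne0$ whenever $v_j'\ne0$, and let $y$ be a large multiple of $u$. Each $\langle v_j,\cdot\rangle$ with $v_j'\ne0$ then has constant sign on this set. So does each of the others, which equals $v_j^0t$ with $v_j^0\ne0$. The set thus lies in one chamber. □

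*Proof of Lemma 4.1.* It suffices to consider unit vectors $v_j$. Fix $(B,v)\in\Theta_0\times(\mathbb S^d)^k$ and take $\xi,m,\epsilon$ from Lemma 3.1. Choose $\rho>0$ so that the closed ball of radius $3\rho$ about $\xi$ lies in $U$ and $\epsilon(-1)^{m_j}\langle v_j,\cdot\rangle\ge2\rho$ on it for all $j$. Let $w$ be supported in this ball and equal to one on the concentric ball of radius $2\rho$.

For $\tilde B$ near $B$, the matrix $D_{\tilde B}$ has full row rank, and $\xi+D_{\tilde B}^+(\pi m-D_{\tilde B}\xi)$ is a resonance of $\tilde B$ of order $m$ within $\rho$ of $\xi$. Hence (a) and (b) hold with constant $\rho$ on an open neighbourhood of $(B,v)$. Finitely many such neighbourhoods cover $\Theta_0\times(\mathbb S^d)^k$. They also cover $\Theta\times(\mathbb S^d)^k$ if $\Theta$ is small enough. □

### 7.2. Mean and fluctuations of the contrast

Let $(B^*,\gamma)\in\Theta\times\Gamma_\alpha$ be the true parameter. Put $S=\mathbb ES_n$ and $M(B)=\max_{\mathcal W}|S(B;m,w)|$.

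On the supports of the windows, $t$ is bounded away from zero and $x$ ranges over a compact subset of $O$. Hence the functions $a_jw$ have bounded $C^\alpha$-norm, which means the supremum norm when $\alpha=0$. Moreover, $a_j\ge c$ on these supports. In the local setting this follows from the definition of $\Gamma_\alpha$. In the global setting it follows from $\varphi_{j,x}(t)\ge1-\sigma^2t^2/2\ge1/2$ for $0<t\le t_0$.

**Lemma 7.1.** *Let $B\in\Theta$ and $V=B^*-B$, where the true components may be labelled in any order. Then*
$$M(B)\le C(\|V\|+h^{\alpha+1}).$$
*If $h$ is small enough and $|\langle v_j,\xi\rangle|\le\pi/2$ for all $j$ on the supports of all windows, then also*
$$M(B)\ge c\|V\|-Ch^{\alpha+1}.$$

*Proof.* Write $D=D_B$, $u=(u_2,\dots,u_k)=D\xi-\pi m$ and $u_1=0$. Since $d\xi=t^d\,dt\,dx$, identity (3.1) gives
$$S(B;m,w)=\sum_j(-1)^{m_j}\int a_j(\xi)w(\xi)\sin\big(u_j+\langle v_j,\xi\rangle\big)K_h(u)\,d\xi .$$
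Define the integral over the fibres of $D$ by
$$\Pi g(u)=\det(DD^\top)^{-1/2}\int_{\ker D}g\big(D^+(u+\pi m)+\zeta\big)\,d\zeta ,$$
where the integral is evaluation at $\zeta=0$ if $k=d+2$. For functions supported in a fixed compact set, $\Pi$ increases $C^\alpha$-norms by at most a constant factor, uniformly over $\Theta$. With $E_j=\Pi(a_jw\cos\langle v_j,\cdot\rangle)$ and $G_j=\Pi(a_jw\sin\langle v_j,\cdot\rangle)$ we obtain
$$S(B;m,w)=\sum_j(-1)^{m_j}\int\big[E_j(u)\sin u_j+G_j(u)\cos u_j\big]K_h(u)\,du. \tag{7.1}$$
The $C^\alpha$-norms of $E_j$ and $G_j$ are at most $C$ and $C|v_j|$, respectively.

For $j\ge2$, expand $E_j(u)\sin(u_j)/u_j$ at zero and multiply by $u_j$. This writes $E_j(u)\sin u_j$ as a polynomial of degree less than $\alpha+1$ without constant term, plus a remainder bounded by $C|u|^{\alpha+1}$. For $\alpha=0$ the polynomial is zero. The kernel annihilates the polynomial, so the terms with $E_j$ contribute $O(h^{\alpha+1})$ to (7.1). The upper bound follows.

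For the lower bound, take $(m,w)$ and $\epsilon$ from Lemma 4.1. By (a), $\epsilon(-1)^{m_j}\sin\langle v_j,\xi\rangle\ge2c_*|v_j|/\pi$ on $\operatorname{supp}w$. By (b), if $|D^+u|\le c_*/2$, then $w=1$ on a ball of radius $c_*/2$ within the fibre over $u$. Hence, for these $u$,
$$\epsilon(-1)^{m_j}G_j(u)\ge c|v_j|.$$
For small $h$ it follows that $\epsilon(-1)^{m_j}\int G_j(u)\cos(u_j)K_h(u)\,du\ge c|v_j|$. When $\alpha=0$ this holds because $K\ge0$. When $\alpha>0$ it holds because the integral is $G_j(0)+O(h^{\min(\alpha,1)}|v_j|)$. Summing over $j$ completes the proof. □

**Lemma 7.2.** *For every $B\in\Theta$ and $y>0$,*
$$\mathbb P\big(|M_n(B)-M(B)|\ge y\big)\le C\exp\Big(-\frac{c\,y^2}{\delta^2(1+y)}\Big).$$

*Proof.* The $i$-th summand of $S_n$ is bounded in modulus by $H(X_i)$, where
$$H(x)=\int_0^\infty w(tz)\,|K_h(tD_Bz-\pi m)|\,t^d\,dt.$$
Choose $j$ with $m_j\ne0$. If the integrand is non-zero for some $t$, then $t\le T$ and $|t(D_Bz)_j|\ge\pi-h\ge2$. Thus $|(D_Bz)_j|\ge2/T$, and the set of such $t$ has length at most $hT$. This gives $H\le Ch^{2-k}$. Changing variables as in (7.1) gives $\mathbb EH(X)\le C$, so $\mathbb EH(X)^2\le Ch^{2-k}$. Now apply Bernstein's inequality to each of the finitely many pairs $(m,w)$. □

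### 7.3. A deviation bound

**Proposition 7.3.** *If $h$ and $\delta$ are small enough, then for all $s\ge1$,*
$$\mathbb P\big(\varrho(\hat B_h,B^*)>Ch^{\alpha+1}+s\delta\big)\le Ce^{-cs^2}.$$

*Proof.* Choose $B^\circ\in\Theta_n$ with $\|B^\circ-B^*\|\le\delta$. Call $B\in\Theta_n$ *close* if, for some labelling of the true components, the difference $V(B)=B^*-B$ satisfies the condition for the lower bound in Lemma 7.1. Fix one such labelling for each close point. Let $\mathcal E$ be the event that $B^\circ$ is admissible and that every admissible point of $\Theta_n$ is close. In the local setting $\mathcal E$ always occurs.

In the global setting, call $\min_l|Y-\langle b_l,Z\rangle|>y_0+1$ a *miss* of $B$. If $\delta(R_0+2)\le1$, Chebyshev's inequality shows that a miss of $B^\circ$ has conditional probability at most $p_0/4$ given $X\in I_s$, for every $s$.

Suppose next that some true slope $(b_j^*)'$ is at distance more than $r_1$ from all slopes of $B$. Then, on one of the balls $I_s$,
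$$|\langle b_j^*-b_l,z\rangle|\ge c_1r_1R_0-4\bar b>2y_0+1\qquad\text{for all }l.$$
On that ball, $W=j$ and $|\varepsilon|\le y_0$ force a miss. A miss thus has conditional probability at least $p_0(1-p_0/4)\ge3p_0/4$.

Every other $B$ is close. Indeed, the true slopes are more than $2r_1$ apart, so they can be matched one-to-one with slopes of $B$ at distance at most $r_1$. For this labelling, $|\langle v_j,\xi\rangle|\le2\bar bt_0+r_1T\le\pi/2$.

Since $\delta\ge n^{-1/2}$, the grid has polynomially many points. Hoeffding's inequality applied to (4.1) therefore gives $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

We may assume that $s$ exceeds a large constant. We may also assume that $s\delta$ is bounded, because the loss is bounded. Then $s^2\le Cn$, so $\mathbb P(\mathcal E^c)\le Ce^{-cs^2}$.

If $B$ is close and $\|V(B)\|>Ch^{\alpha+1}+s\delta$ with $C$ large, Lemma 7.1 gives $M(B)-M(B^\circ)\ge2c_2\|V(B)\|$ for a constant $c_2>0$. On $\mathcal E$, such a $B$ can be the minimizer only if
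$$|M_n(B^\circ)-M(B^\circ)|\ge c_2s\delta\qquad\text{or}\qquad|M_n(B)-M(B)|\ge c_2\|V(B)\|.$$
At most $Ci^{k(d+1)}$ close grid points have $i\delta\le\|V(B)\|<(i+1)\delta$. By Lemma 7.2, the probability that one of these events occurs is at most
$$Ce^{-cs^2}+C\sum_{i\ge s-1}i^{k(d+1)}e^{-ci^2}\le C'e^{-c's^2}.\qquad\square$$

### 7.4. Consequences

*Proof of Theorem 3.2 (i).* Work in the local setting with $\alpha=0$. The number $M(B)$ depends only on the law of $(X,Y)$. Applying Lemma 7.1 to both representations of this law gives $c\|\tilde B-B\|-Ch\le M(B)\le Ch$. Let $h\to0$. □

*Proof of the upper bound in Theorem 5.1.* For $h=h_n$ we have $\delta=h^{\alpha+1}=n^{-(\alpha+1)/(2\alpha+k)}$. Integrate the bound of Proposition 7.3 over $s$. □

*Proof of Theorem 6.1 (i).* The constants above can be chosen uniformly in $\alpha\in[\underline\alpha,\bar\alpha]$, and both $h$ and $\delta_n(h)$ tend to zero uniformly on $H_n$. Let $h_*$ be the largest element of $H_n$ not exceeding $(\log n/n)^{1/(2\alpha+k)}$. For $h\le h_*$ we have $h^{\alpha+1}\le\sqrt{\log n}\,\delta_n(h)$. By Proposition 7.3 and a union bound, for large $C_{\rm Lep}$,
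$$\varrho(\hat B_h,B^*)\le C_{\rm Lep}\sqrt{\log n}\,\delta_n(h)\qquad\text{for all }h\in H_n,\ h\le h_*,$$
with probability $1-O(1/n)$. Since $\delta_n$ is non-increasing, $\hat h\ge h_*$ on this event. Therefore
$$\varrho(\hat B_{\hat h},B^*)\le3C_{\rm Lep}\sqrt{\log n}\,\delta_n(h_*)\le Cr_n(\alpha).$$
The complementary event contributes $O(1/n)$ to the risk. □

## 8. Proofs of the lower bounds

### 8.1. The reference model

Fix $\alpha,\kappa,T$. All nuisance parameters constructed below lie in $\Gamma(\alpha;\kappa,T)\subset\Gamma(\alpha)$, so both settings are covered.

Choose an integer $N$ with $2N\ge\alpha+4$, and let $f_0$ be the density proportional to $(\sin y/y)^{2N}*\mathbb 1_{[-\pi,\pi]}$. It is even, its characteristic function has compact support, and
$$f_0(y)\asymp(1+|y|)^{-2N},\qquad|f_0'|\le Cf_0.$$
Let $f$ be $f_0$ rescaled to be so concentrated that its variance is at most $\sigma^2/2$ and its characteristic function $\varphi$ satisfies $\varphi\ge(1+\kappa)/2$ on $[-T,T]$. If $\alpha>0$, we also require $\varphi\in\mathcal H(\alpha,L/2)$. Let $\operatorname{supp}\varphi\subset[-\tau,\tau]$. The bounds on $f_0$ imply
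$$f(y-u)\le C(1+|u|)^{2N}f(y),\qquad|f(y-u)-f(y)|\le C|u|(1+|u|)^{2N}f(y). \tag{8.1}$$

Let $\gamma_1$ have all proportions equal to $1/k$ and all error densities equal to $f$. Write $g_B(\cdot\mid x)$ for the conditional density of $Y$ under $(B,\gamma_1)$. Fix $B$ and $V$ with $\|V\|=1$. Constants may now depend on $B$ and $f$. For $\eta\in(0,1]$ put $\mu_j=\langle b_j,z\rangle$ and
$$\Psi(t,x)=\sum_{j=1}^k\big(e^{it(\mu_j+\eta\langle v_j,z\rangle)}-e^{it\mu_j}\big).$$
Thus $\varphi\Psi/k$ is the Fourier transform of $g_{B+\eta V}-g_B$.

### 8.2. Absorbing a perturbation into the error laws

The next lemma writes $\Psi$, away from the resonances, as a combination of the $e^{it\mu_j}$ with real and even coefficients. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$.

**Lemma 8.1.** *There are $A,C\ge1$ such that, for all $R\ge1$ and $h,\eta\in(0,1]$, there exist smooth functions $\theta:\mathbb R^d\to[0,1]$ and $\psi_1,\dots,\psi_k:\mathbb R\times\mathbb R^d\to\mathbb R$ with the following properties. The $\psi_j$ are even in $t$ and vanish for $|t|\ge2\tau$, and for $|x|\le R$:*

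*(a) $\sum_j\psi_j(t,x)e^{it\mu_j}=\theta(x)\Psi(t,x)$ for $|t|\le\tau$.*

*(b) $|\partial_t^l\partial_x^\nu\psi_j|\le CR^A\eta\,h^{-1-|\nu|}$ for $l,|\nu|\le2N+2$.*

*(c) If $k\ge3$ and $\theta(x)<1$, then $|QD_Bz|_\infty\le2h$ for some integer $(k-2)\times(k-1)$ matrix $Q$ of rank $k-2$ with entries bounded by $CR$.*

*Proof.* Write $\Delta=(\Delta_2,\dots,\Delta_k)=D_Bz$. Choose an integer $1\le N_R\le CR$ with $N_R\ge2\tau|\Delta|_\infty$ for $|x|\le R$. Order the vectors $q\in\mathbb Z^{k-1}$ with $|q|_\infty\le N_R$ in some way, and put
$$\lambda_q=\langle q,\Delta\rangle,\qquad\chi_q=\chi(2\tau\lambda_q)\big(1-\chi(\lambda_q/h)\big),\qquad\omega_q=\chi_q\prod_{q'<q}(1-\chi_{q'}).$$
Set $\theta=\sum_q\omega_q=1-\prod_q(1-\chi_q)$. Note that $\omega_q$ vanishes unless $h\le|\lambda_q|\le1/\tau$.

Repeated use of the addition formula gives $\sin\langle q,u\rangle=\sum_{j\ge2}P_{qj}(u)\sin u_j$, where
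$$P_{qj}(u)=\frac{\sin(q_ju_j)}{\sin u_j}\,\cos\Big(\sum_{2\le i<j}q_iu_i\Big)\prod_{i>j}\cos(q_iu_i)$$
is an even trigonometric polynomial. Define
$$J_j(t,x)=\chi(t/\tau)\sum_q\omega_q\,\frac{t}{\sin(t\lambda_q)}\,P_{qj}(t\Delta),\qquad j\ge2.$$
In every non-zero term we have $|\lambda_q|\ge h$ and $|t\lambda_q|\le2<\pi$. Hence $J_j$ is smooth and even in $t$, and
$$\sum_{j\ge2}J_j(t,x)\sin(t\Delta_j)=t\,\theta(x),\qquad|t|\le\tau. \tag{8.2}$$
Now put
$$\psi_j=J_j\,\frac{\Im(\Psi e^{-it\mu_1})}{t}\quad(j\ge2),\qquad\psi_1=-\sum_{j\ge2}J_j\,\frac{\Im(\Psi e^{-it\mu_j})}{t}.$$
The imaginary parts are odd in $t$, so these functions are smooth and even in $t$. Property (a) follows from (8.2) and the elementary identity
$$\Im(\Psi e^{-it\mu_1})\,e^{it\mu_j}-\Im(\Psi e^{-it\mu_j})\,e^{it\mu_1}=\Psi\sin(t\Delta_j).$$

For (b), note that
$$\frac{\Psi(t,x)}t=i\eta\sum_j\langle v_j,z\rangle\int_0^1e^{it(\mu_j+s\eta\langle v_j,z\rangle)}\,ds. \tag{8.3}$$
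For $|t|\le2\tau$, the relevant derivatives of (8.3) are bounded by $C\eta$ times a fixed power of $R$. The derivatives of $e^{-it\mu_j}$, $P_{qj}(t\Delta)$ and $t\lambda_q/\sin(t\lambda_q)$, as well as the number of vectors $q$, are bounded by $C$ times fixed powers of $R$. The only remaining factor is $\omega_q/\lambda_q$, which does not depend on $t$. Since $|\nabla\lambda_q|\le CR$, Leibniz' rule bounds its derivative of order $\nu$ by $Ch^{-1}(R^k/h)^{|\nu|}$. This proves (b).

For (c) we may assume $\Delta\ne0$. Let $|\Delta_i|=|\Delta|_\infty$. By Dirichlet's approximation theorem, for each $j\ne i$ there are integers $1\le n_j\le N_R$ and $|n_j'|\le n_j$ with
$$|n_j\Delta_j-n_j'\Delta_i|\le|\Delta_i|/N_R\le1/(2\tau).$$
These define $k-2$ linearly independent vectors $q$. If one of them had $|\lambda_q|\ge2h$, then $\chi_q=1$ and so $\theta=1$. Hence, when $\theta<1$, they can be taken as the rows of $Q$. □

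**Lemma 8.2.** *There is $c_0>0$ with the following property. Let $\psi_j$ be smooth real functions, even in $t$ and vanishing for $|t|\ge2\tau$, which satisfy (a) for all $x$ with some $\theta:\mathbb R^d\to[0,1]$. Suppose that for some $h\in(0,1]$,*
$$|\partial_t^l\partial_x^\nu\psi_j|\le c_0h^{\alpha-|\nu|},\qquad l,|\nu|\le2N+2. \tag{8.4}$$
*Then there is $\gamma_0\in\Gamma(\alpha;\kappa,T)$ such that the conditional density of $Y$ under $(B,\gamma_0)$ is $(1-\theta)g_B+\theta g_{B+\eta V}$.*

*Proof.* Let $\check\psi_j(\cdot,x)$ be the inverse Fourier transform of $\psi_j(\cdot,x)$. It is real and even, and integration by parts gives $|\check\psi_j(y,x)|\le Cc_0(1+|y|)^{-2N-2}$. By (8.1), $|f*\check\psi_j|\le Cc_0f$. For small $c_0$ we may therefore define proportions and even densities by
$$p_j(x)f_{j,x}=\big(f+f*\check\psi_j(\cdot,x)\big)/k,\qquad\text{that is,}\qquad p_j(x)\varphi_{j,x}(t)=\varphi(t)\big(1+\psi_j(t,x)\big)/k.$$
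The proportions sum to one, by (a) at $t=0$. Conditions (M1), (M2) and $\varphi_{j,x}\ge\kappa$ on $[-T,T]$ hold for small $c_0$, because $\gamma_1$ satisfies them with a margin.

For (M3), let $\alpha>0$ and $\beta=\alpha-\lfloor\alpha\rfloor$. By (8.4), the derivatives of $\psi_j$ up to order $\lfloor\alpha\rfloor$ are bounded by $c_0$. Those of order $\lfloor\alpha\rfloor$ change over a distance $s$ by at most
$$Cc_0\min\{h^\beta,sh^{\beta-1}\}\le Cc_0s^\beta.$$
So $\varphi\psi_j$ has $C^\alpha$-norm at most $Cc_0$, and (M3) holds for small $c_0$.

Finally, by (a) and since $\varphi$ vanishes outside $[-\tau,\tau]$, the conditional characteristic function of $Y$ is $\varphi\,(\sum_je^{it\mu_j}+\theta\Psi)/k$. This is the Fourier transform of the asserted density. □

If $\sum_jv_j=0$, then (8.3) vanishes at $t=0$, and so do the functions $\psi_j$ of Lemma 8.1. All proportions in the constructions below then equal $1/k$, as claimed in Remark 2.

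### 8.3. At most $d+2$ components

**Proposition 8.3.** *Let $D_B$ have rank $k-1$. There are $c_3,C>0$ such that, for every $h\in(0,1]$ and $\eta=c_3h^{\alpha+1}$, some $\gamma_0\in\Gamma(\alpha;\kappa,T)$ satisfies*
$$\chi^2\big(\mathbb P_{B,\gamma_0},\mathbb P_{B+\eta V,\gamma_1}\big)\le Ch^{2\alpha+k},$$
*where $\chi^2(P,P')=\int(dP/dP'-1)^2\,dP'$ refers to a single observation.*

*Proof.* We first show that the function $\theta$ of Lemma 8.1 satisfies
$$\operatorname{Leb}\{|x|\le R:\theta(x)<1\}\le CR^{A'}h^{k-2} \tag{8.5}$$
for a constant $A'$. This is trivial for $k=2$. For $k\ge3$ there are polynomially many matrices $Q$ in (c). For each of them, $\Lambda=QD_B$ satisfies $\det(\Lambda\Lambda^\top)\ge c\det(QQ^\top)\ge c$. Let $\mathcal N=\{|x|\le R:|\Lambda z|_\infty\le2h\}$. The set $\{tz:1\le t\le2,\ x\in\mathcal N\}$ has volume at least $\operatorname{Leb}(\mathcal N)$. It is contained in $\{|\xi|\le4R,\ |\Lambda\xi|_\infty\le4h\}$, whose volume is at most $CR^{d+3-k}h^{k-2}$. This gives (8.5).

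We now glue over dyadic shells. Let $\zeta_0=\chi(|x|)$ and $\zeta_s=\chi(2^{-s}|x|)-\chi(2^{1-s}|x|)$ for $s\ge1$. These functions form a partition of unity with bounded overlap and uniformly bounded derivatives. Put $R_s=2^{s+1}$ and $h_s=hR_s^A$. If $h_s\le1$, take $\psi_j^{(s)}$ and $\theta^{(s)}$ from Lemma 8.1 with parameters $(R_s,h_s,\eta)$. Otherwise set them equal to zero. Define
$$\psi_j=\sum_s\zeta_s\psi_j^{(s)},\qquad\theta=\sum_s\zeta_s\theta^{(s)}.$$
Then (a) holds for all $x$. Since $R_s^Ah_s^{-1-|\nu|}\le h^{-1-|\nu|}$, property (b) gives (8.4) for small $c_3$. Let $\gamma_0$ be given by Lemma 8.2.

By (8.1), $|g_B-g_{B+\eta V}|\le C\eta|z|^{2N+1}g_{B+\eta V}$. The $\chi^2$-divergence is therefore at most
$$C\eta^2\int|z|^{4N+2}\,\mathbb 1\{\theta(x)<1\}\,\ell(x)\,dx.$$
The set $\operatorname{supp}\zeta_s\cap\{\theta^{(s)}<1\}$ has measure at most $CR_s^{A'+d}h_s^{k-2}$. This follows from (8.5) if $h_s\le1$ and is trivial otherwise. For $s\ge1$ we have $|x|\ge R_s/4$ on this set. By (D2) the sum over $s$ converges, and the integral is at most $Ch^{k-2}$. □

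*Proof of the lower bound in Theorem 5.1.* Take $B\in\Theta_0$ and $h=n^{-1/(2\alpha+k)}$ in Proposition 8.3. For large $n$ we have $B+\eta V\in\Theta$ and $\varrho(B,B+\eta V)=\eta$. The $\chi^2$-divergence between the laws of the two samples is at most $(1+C/n)^n-1\le e^C$. Every test between them therefore has maximal error probability bounded away from zero (Tsybakov, 2009, Theorem 2.2). Hence every estimator has risk at least $c\eta$ at one of the two parameters. □

*Proof of Theorem 6.1 (ii).* Choose $N$ and the scale of $f$ so that also $\gamma_1\in\Gamma_{\alpha'}$. Apply Proposition 8.3 with $B\in\Theta_0$ and $h=(c_4\log n/n)^{1/(2\alpha+k)}$. Let $P_0$ and $P_1$ be the laws of the sample under $(B,\gamma_0)$ and $(B+\eta V,\gamma_1)$. Then $\int(dP_0/dP_1)^2dP_1\le n^{Cc_4}$.

Let $\mathcal A=\{\varrho(\hat B,B+\eta V)\ge\eta/2\}$. For $k\ge3$ the exponent $(\alpha+1)/(2\alpha+k)$ is strictly increasing in $\alpha$. Markov's inequality thus gives $P_1(\mathcal A)\le n^{-c_5}$ for large $n$, with $c_5>0$ independent of $c_4$. By the Cauchy–Schwarz inequality, $P_0(\mathcal A)^2\le n^{Cc_4-c_5}$, which tends to zero for small $c_4$. Hence $\varrho(\hat B,B)\ge\eta/2$ with $P_0$-probability tending to one, and $\eta\asymp r_n(\alpha)$. □

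### 8.4. More than $d+2$ components

*Proof of Theorems 3.2 (ii) and 5.2.* Let $k\ge d+3$, and let $Q$ be an integer $(d+1)\times(k-1)$ matrix of rank $d+1$. Then $B\mapsto\det(QD_B)$ is a non-zero polynomial of degree $d+1$ with integer coefficients. On any fixed ball, its $L^1$-norm is therefore bounded below uniformly in $Q$.

By Carbery and Wright (2001), a polynomial of degree $d+1$ with unit $L^1$-norm on a ball is smaller than $s$ in modulus on a subset of measure at most $Cs^{1/(d+1)}$. Take $s=|Q|^{-A_0}$ with $A_0$ so large that these bounds are summable over $Q$. By the Borel–Cantelli lemma, for almost every $B$ there is $c>0$ with
$$|\det(QD_B)|\ge c|Q|^{-A_0}\qquad\text{for all such }Q.$$
For such $B$ we obtain $|QD_Bz|_\infty\ge c|Q|^{-A_0-d}$ for all $x$, because $|z|\ge1$.

Fix $R\ge1$ and apply Lemma 8.1 with radius $2R$ and $h=c_6R^{-A_0-d}$. A matrix as in (c) has $k-2\ge d+1$ independent rows. For small $c_6$ the preceding bound excludes such a matrix, so $\theta=1$ on $\{|x|\le2R\}$. Multiply $\psi_j$ and $\theta$ by $\chi(|x|/R)$. Then (a) holds for all $x$. By (b), condition (8.4) holds whenever
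$$\eta\le c_7R^{-A_1},\qquad A_1=A+(\alpha+1)(A_0+d).$$
Lemma 8.2 provides $\gamma_0$ such that $(B,\gamma_0)$ and $(B+\eta V,\gamma_1)$ give the same conditional law of $Y$ for all $|x|\le R$.

If $X$ is bounded, this proves Theorem 3.2 (ii). For Theorem 5.2 take $B=B_0$, $R=R_n$ and $\eta=cR_n^{-A_1}$, with $c\le c_7$ so small that $B_0+\eta V\in\Theta$ and $\varrho(B_0,B_0+\eta V)=\eta$. The total variation distance between the laws of the two samples is at most $n\,\mathbb P(|X|>R_n)\le1/2$. Every estimator therefore has risk at least $\eta/8$ at one of the two parameters. □
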